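\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\LARGE A Short Proof of Taneja's Inequalities among Differences of Symmetric Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In 2011, Taneja gave a chain of ten inequalities among differences of six symmetric divergence measures of finite probability distributions with positive entries. We prove the whole chain by expanding the six measures in the same nonnegative terms. Four of the comparisons needed become elementary estimates for the coefficients of $(1-t)^{-3/2}$, and the rest follow from these four by taking weighted averages. The proof also shows that each inequality has the best possible constant and is strict for distinct distributions.
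\end{abstract}

\section{Introduction}

For $n\ge 2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n):\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\}.
\]
We are concerned with six measures of the distance between $P,Q\in\Gamma_n$.

\medskip\noindent
\textbf{$\bullet$ Triangular Discrimination}
\[
\Delta(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i}.
\]
\textbf{$\bullet$ Jensen--Shannon Divergence}
\[
I(P\|Q)=\frac12\sum_{i=1}^n\left(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\right).
\]
\textbf{$\bullet$ Hellinger Discrimination}
\[
h(P\|Q)=\frac12\sum_{i=1}^n\left(\sqrt{p_i}-\sqrt{q_i}\right)^2.
\]
\textbf{$\bullet$ $d$-Divergence}
\[
d(P\|Q)=1-\sum_{i=1}^n\frac{\sqrt{p_i}+\sqrt{q_i}}{2}\,\sqrt{\frac{p_i+q_i}{2}}.
\]
\textbf{$\bullet$ Arithmetic--Geometric Mean Divergence}
\[
T(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\,\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\]
\textbf{$\bullet$ Symmetric Chi-square Divergence}
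\[
\Psi(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

From now on we omit the argument $(P\|Q)$. With the normalization of \cite{seq}, put
\[
M_\Delta=\tfrac14\Delta,\quad M_I=I,\quad M_h=h,\quad M_d=4d,\quad M_T=T,\quad M_\Psi=\tfrac1{16}\Psi,
\]
and define the \textit{differences} $D_{XY}=M_X-M_Y$. The main result of Taneja \cite[Theorem 4.1]{seq}, restated as Theorem \ref{main} below, is a chain of ten inequalities among them.

In \cite{seq}, eight links of the chain are treated one at a time. For each link, the quotient of the second derivatives of two generating functions is differentiated and then maximized, and the signs of the resulting auxiliary functions are read from graphs. The other two links follow from an earlier chain \cite[Theorem 5.1]{ref}. In a later study of a larger system of inequalities, Taneja \cite{nest} settles such signs algebraically, by squaring away radicals and factoring polynomials. There $d$ is called $M_3$, and the first four links, for example, are parts 4, 5, 9 and 10 of the proof of Theorem 2.1. Both \cite{seq} and \cite{nest} use one auxiliary function for the first two links and another for the next two.

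Our starting point is an idea of Tops{\o}e \cite{top}, who expanded $2I$ as a series in the higher-order triangular discriminations $\sum_i(p_i-q_i)^{2\nu}/(p_i+q_i)^{2\nu-1}$. Similar expansions of the entropy and Bhattacharyya functionals are used in coding theory; see \cite{boc}. We add two observations. First, Taneja's chain holds term by term in this expansion, where $h$ and $4d$ have as coefficients the $k$-th and the $2k$-th terms of a single sequence. Second, four comparisons imply all ten links. The resulting proof has no quotients to maximize and no radicals to eliminate, and it uses no earlier inequality between divergences.

\section{Series for the Symmetric Divergence Measures}

Put
\[
a_i=\frac{p_i+q_i}{2},\qquad t_i=\frac{p_i-q_i}{p_i+q_i}\in(-1,1),\qquad
V_k=\sum_{i=1}^n\frac{a_i\,t_i^{2k+2}}{(2k+1)(2k+2)}\ge0 .
\]
We shall use the binomial series
\[
(1-t)^{-3/2}=\sum_{k\ge0}b_kt^k\quad(|t|<1),\qquad b_k=\prod_{j=1}^k\Big(1+\frac1{2j}\Big),
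\]
whose first coefficients are $b_0=1$, $b_1=\frac32$, $b_2=\frac{15}{8}$, $b_3=\frac{35}{16}$. Let
\[
E_s(t)=\tfrac12\left[(1-t)^{-s}+(1+t)^{-s}\right]
\]
be the even part of $(1-t)^{-s}$.

\begin{lemma}\label{series}
For $P,Q\in\Gamma_n$ we have $M_X=V_0+\sum_{k\ge1}c_k(X)V_k$, where $c_k(X)$ is given in the last column of the following table.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
X & F_X(t) & F_X''(t) & c_k(X)\\ \hline
\Delta & \frac12t^2 & 1 & 0\\
I & \frac{1+t}{2}\ln(1+t)+\frac{1-t}{2}\ln(1-t) & E_1(t) & 1\\
h & 1-\sqrt{1-t^2} & (1-t^2)^{-3/2} & b_k\\
d & 4-2\sqrt{1+t}-2\sqrt{1-t} & E_{3/2}(t) & b_{2k}\\
T & -\frac12\ln(1+t)-\frac12\ln(1-t) & E_2(t) & 2k+1\\
\Psi & \frac1{4(1+t)}+\frac1{4(1-t)}-\frac12 & E_3(t) & (k+1)(2k+1)
\end{array}
\]
\end{lemma}

\begin{proof}
Substituting $p_i=a_i(1+t_i)$, $q_i=a_i(1-t_i)$ and $1=\sum_ia_i$ in the definitions gives $M_X=\sum_ia_iF_X(t_i)$. By the binomial series, the third column equals $1+\sum_{k\ge1}c_k(X)t^{2k}$ for $|t|<1$. Since $F_X(0)=F_X'(0)=0$, integrating twice gives the result.
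\end{proof}

Consequently
\begin{equation}\label{diff}
D_{XY}=\sum_{k\ge1}\big[c_k(X)-c_k(Y)\big]V_k .
\end{equation}
To prove a linear inequality among the differences, it is therefore enough to check it for the coefficients of $V_k$, for each $k\ge1$.

\section{The Sequence of Inequalities among the Differences}

\begin{theorem}[Taneja \cite{seq}]\label{main}
For all $P,Q\in\Gamma_n$,
\begin{align}
D_{h\Delta}&\le\frac45D_{d\Delta}\le4D_{dh}\le\frac{12}{7}D_{dI}\le3D_{hI}\le D_{Th}\notag\\
&\le\frac43D_{Td}\le\frac14D_{\Psi\Delta}\le\frac13D_{\Psi h}\le\frac4{11}D_{\Psi d}\le\frac12D_{\Psi T}.\label{chain}
\end{align}
\end{theorem}

We first make four comparisons by means of (\ref{diff}). In their proofs, $k\ge1$ is an integer.

\begin{proposition}\label{p1}
$D_{h\Delta}\le4D_{dh}$.
\end{proposition}

\begin{proof}
We need $b_k\le4(b_{2k}-b_k)$. This holds because
\[
\frac{b_{2k}}{b_k}=\prod_{j=k+1}^{2k}\Big(1+\frac1{2j}\Big)\ge\Big(1+\frac1{4k}\Big)^k\ge\frac54.\qedhere
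\]
\end{proof}

\begin{proposition}\label{p2}
$4D_{dh}\le3D_{hI}$.
\end{proposition}

\begin{proof}
We need $b_{2k}-b_k\le\frac34(b_k-1)$. The increments of the sequence $(b_j)$ are
\begin{equation}\label{incr}
e_j=b_j-b_{j-1}=\frac{b_{j-1}}{2j}=\frac12\cdot\frac34\cdots\frac{2j-1}{2j},\qquad j\ge1.
\end{equation}
For $1\le j,m\le k$ we have $2j+2m\le3k+m$, so
\[
\frac{e_{j+k}}{e_j}=\prod_{m=1}^k\Big(1-\frac1{2j+2m}\Big)\le\prod_{m=1}^k\frac{3k+m-1}{3k+m}=\frac34 .
\]
Now sum $e_{j+k}\le\frac34e_j$ over $j=1,\dots,k$.
\end{proof}

\begin{proposition}\label{p3}
$3D_{hI}\le D_{Th}$.
\end{proposition}

\begin{proof}
We need $3(b_k-1)\le2k+1-b_k$, that is, $b_k\le1+k/2$. This holds because each increment (\ref{incr}) is at most $\frac12$.
\end{proof}

\begin{proposition}\label{p4}
$\frac43D_{Td}\le\frac14D_{\Psi\Delta}$.
\end{proposition}

\begin{proof}
We need $16(2k+1-b_{2k})\le3(k+1)(2k+1)$, that is,
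\[
(2k+1)(13-3k)\le16\,b_{2k}.
\]
For $k=1$ both sides are $30$. For $k\ge2$ the left side is
\[
35-(k-2)(6k-11)\le35=16\,b_3<16\,b_{2k}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Call the eleven members of (\ref{chain}), in order, $L_1,\dots,L_{11}$. Propositions \ref{p1}--\ref{p4} say that
\begin{equation}\label{four}
L_1\le L_3\le L_5\le L_6\qquad\text{and}\qquad L_7\le L_8 .
\end{equation}
Each of the following identities is a multiple of a case of $D_{XZ}=D_{XY}+D_{YZ}$:
\begin{align*}
5L_2&=4L_1+L_3, & 7L_4&=3L_3+4L_5, & 4L_6&=L_3+3L_7,\\
4L_8&=L_1+3L_9, & 12L_9&=L_3+11L_{10}, & 11L_{10}&=3L_7+8L_{11}.
\end{align*}
The first two place $L_2$ between $L_1$ and $L_3$, and $L_4$ between $L_3$ and $L_5$. Hence $L_1\le L_2\le\dots\le L_6$. The other four express $L_j$, for $j=6,8,9,10$, as an average, with positive weights, of $L_{j+1}$ and a member preceding $L_j$. For these $j$, therefore, $L_1\le\dots\le L_j$ implies $L_j\le L_{j+1}$. The remaining step, $j=7$, is in (\ref{four}), and so the chain extends one step at a time to $L_{11}$.
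\end{proof}

\section{Final Remarks}

\begin{remark}
\textit{If $P\ne Q$, all the inequalities in (\ref{chain}) are strict.} In this case $V_2>0$. The coefficients of $V_2$ in $L_1,L_3,L_5,L_6$ are $\frac{60}{32}<\frac{75}{32}<\frac{84}{32}<\frac{100}{32}$, and the estimate in Proposition \ref{p4} is strict for $k=2$. So the inequalities (\ref{four}) are strict, and the averaging argument preserves strictness.
\end{remark}

\begin{remark}
\textit{For every $n\ge2$, the constant in each link is best possible.} By the table, $V_1$ has the coefficient $\frac32$ in every $L_j$, which explains the constants in (\ref{chain}). Take
\[
P=\tfrac1n(1+\varepsilon,1-\varepsilon,1,\dots,1),\qquad Q=\tfrac1n(1-\varepsilon,1+\varepsilon,1,\dots,1).
\]
Then $L_j=\varepsilon^4/(4n)+O(\varepsilon^6)$ for every $j$, and so $L_{j+1}/L_j\to1$ as $\varepsilon\to0$.
\end{remark}

\begin{remark}
\textit{Each $L_j$, and each gap $L_{j+1}-L_j$, is convex on $\Gamma_n\times\Gamma_n$.} For fixed $k\ge1$, the proof of the theorem applies unchanged to the coefficients of $V_k$ in $L_1,\dots,L_{11}$. These coefficients are thus nondecreasing in $j$, starting from $b_k>0$. Moreover, $V_k$ is convex: $a_it_i^{2k+2}$ is the perspective $a(u/a)^{2k+2}$ of a convex function, evaluated at the linear forms $a=(p_i+q_i)/2$ and $u=(p_i-q_i)/2$.
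\end{remark}

\begin{remark}
The two supplementary bounds in \cite[Proposition 4.9 and Remark 5.2]{seq} are consequences of (\ref{chain}). They concern the \textit{J-divergence} $J=\sum_i(p_i-q_i)\ln(p_i/q_i)$, normalized by $M_J=\frac18J$. Since $F_I(t)+F_T(t)=\frac t2\ln\frac{1+t}{1-t}$, we have the known identity $J=4(I+T)$, and hence $2D_{Jd}=D_{Td}-D_{dI}$. Now $L_4\le L_7$ reads $D_{dI}\le\frac79D_{Td}$, which gives
\[
\tfrac19D_{Td}\le D_{Jd}.
\]
Next, $L_3\le L_7$ gives $D_{dh}\le\frac13D_{Td}\le3D_{Jd}$. Adding $D_{Jd}$, we obtain
\[
\tfrac14D_{Jh}\le D_{Jd}.
\]
\end{remark}

\end{document}
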